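# The Blind Search Barrier for Two Families of ACO on the *n*-Bit Trap and a Colony That Breaks It

Claude

*Autonomous unpublished manuscript*

Abstract—**Chen, Sun and Wang have claimed that a MAX-MIN ant system solves the *n*-bit trap problem in O(*n* log *n*) iterations. We show that this is false, and we determine exactly the best running time on the trap of two families of ant colony algorithms. Both families keep no best-so-far solution, and we assume no initial or heuristic bias towards the optimum. The first is the Ant System with pheromone exponent 1, no pheromone bounds and arbitrary adaptive parameter control. The second has rank-based deposits and allows arbitrary pheromone bounds and exponents, with parameters scheduled in advance. In both families, *N* evaluations miss the optimum with probability at least $(1-2^{-n})^N$, the value for blind search. For the Ant System the result extends to every problem on which a move towards the optimum never improves the fitness unless it reaches the optimum. The barrier does not follow from positive reinforcement alone. We construct a five-ant colony that combines quality-dependent deposits with bounds and an exponent, and that with periodic restarts solves the trap in $O(1.9^n)$ expected evaluations.**

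Index Terms—**ant colony optimization, deceptive problems, *n*-bit trap problem, lower bounds, stochastic domination**

## I. INTRODUCTION

Ant colony optimization (ACO) constructs solutions from pheromone values and reinforces the components of the good ones. The Ant System [1] lets the deposit of an ant depend on the quality of its solution. Later variants use its rank [2] or bound the pheromone [3]. Blum and Dorigo [4] observed that reinforcement can lead a colony away from the optimum. Their example of such first-order deception is the *n*-bit trap, a test problem from the study of genetic algorithms [5].

Chen, Sun and Wang [6] asked how long a deceived colony takes to construct the optimum at least once. They state that a MAX-MIN ant system (MMAS) needs $O(n\log n)$ iterations on the trap. Their question is not answered by the observation that every bit drifts the wrong way. The probability of constructing the optimum is a product of $n$ dependent random factors, and rare fluctuations can dominate its expectation.

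The closest lower bounds known to us concern related algorithms. Droste, Jansen and Wegener [7] show that the (1+1) evolutionary algorithm needs $\Theta(n^n)$ expected steps on the trap. Lehre and Nguyen [8] bound the time of the univariate marginal distribution algorithm (UMDA) on another deceptive function, for a range of parameters. Doerr [9] proves that the compact genetic algorithm (cGA) needs $e^{\Omega(k)}$ evaluations on jump functions with gap $k$, whatever its parameter. For $k=n$ this is an $e^{\Omega(n)}$ bound on the trap, with an unspecified constant in the exponent. Doerr and Zheng [10] show that the frequency of a single bit with a preferred value stochastically dominates that of a neutral bit. We take the idea of a neutral comparison process from them, but we need a comparison of all bits jointly.

This paper proves three main results.

1. On every problem that is deceptive in the sense of Definition 1, the Ant System is no faster than repeated sampling from its initial distribution (Theorem 1). We assume exponent 1, no pheromone bounds, and heuristic values that do not favor the optimum. The number of ants, the evaporation and the monotone quality function may be chosen adaptively, even by a controller that knows the optimum.
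2. On the trap, no colony that reinforces the current ants by rank, with scheduled parameters and no bias towards the optimum, is faster than blind search (Theorem 2). Pheromone bounds and exponents are arbitrary. The same proof raises the bound of [9] on the trap to $2^{n-1}$ (Corollary 1).
3. These two results cannot be merged. A colony with monotone quality-dependent deposits, bounds and an exponent, restarted periodically, needs only $O(1.9^n)$ expected evaluations (Theorem 3).

The first two bounds are attained and hold for the whole distribution of the running time. They do not cover reinforcement of a best-so-far solution. For that reading of the MMAS in [6] we give a separate, weaker exponential bound.

Section II defines the problems and algorithms. Sections III and IV prove the lower bounds, and Section V constructs the faster colony. Section VI returns to the estimate in [6], and Section VII concludes.

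## II. DECEPTIVE PROBLEMS AND TWO FAMILIES OF COLONIES

We maximize a fitness $f$ on a product $S=D_1\times\dots\times D_n$ of finite sets. Solutions are numbered in the order of their construction, and the running time $T$ is the number of the first optimal one. We write $[\cdot]$ for an indicator.

For a binary string $s$, let $h(s)$ be its number of ones. The *n*-bit trap is

$$f(s)=\begin{cases}h(s), & s\ne 0^n,\\ n+1, & s=0^n.\end{cases}$$

*Blind search* samples independently and uniformly. On the trap it has $P(T>N)=(1-2^{-n})^N$ and $E[T]=2^n$.

Fix a global optimum $s^*$ and a nonempty set $J$ of positions. Let $R$ be the set of solutions that agree with $s^*$ on $J$. For $A\subseteq J$, let $s\langle A\rangle$ be obtained from $s$ by overwriting $s_j$ with $s_j^*$ for all $j\in A$.

**Definition 1 (deceptive problem)** The problem is *deceptive on $J$* if all global optima lie in $R$ and

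$$f(s\langle A\rangle)\le f(s)\quad\text{whenever } A\subseteq J \text{ and } s\langle A\rangle\notin R. \tag{1}$$

The trap is deceptive on all positions. So is any nondecreasing function on $\{0,1\}^n$ after its value at $0^n$ is raised above all others. The sum of a $k$-bit trap and an arbitrary function of the other variables is deceptive on those $k$ bits.

A *quality function* is a map $F:S\to[0,\infty)$ such that $f(s)\le f(s')$ implies $F(s)\le F(s')$. As in [6], $\rho$ denotes the fraction of pheromone that survives an iteration.

**Definition 2 (controlled Ant System)** Each value $v\in D_j$ has a pheromone $\tau_j^v>0$ and a fixed heuristic value $\eta_j^v>0$. Before each iteration, a controller chooses a number of ants $m\ge1$, a factor $\rho\in(0,1]$ and a quality function $F$. Its choice may be random and may depend on the problem and the entire past. The ants construct $x^1,\dots,x^m$, choosing all entries independently with $P(x_j^k=v)$ proportional to $\eta_j^v\tau_j^v$. Then

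$$\tau_j^v\leftarrow\rho\,\tau_j^v+\sum_{k=1}^mF(x^k)\,[x_j^k=v]. \tag{2}$$

If $F>0$, we also allow the update of the hyper-cube framework [11],

$$\tau_j^v\leftarrow\rho\,\tau_j^v+(1-\rho)\frac{\sum_kF(x^k)\,[x_j^k=v]}{\sum_kF(x^k)}. \tag{3}$$

With $F=f/m$, the expectation of (2) is the recursion [6, Eq. (7)]. The rule [6, Eq. (6)], which divides by the number of ants using a component, is a different algorithm and is not treated here.

**Definition 3 (ranking colony)** Let $S=\{0,1\}^n$. Pheromones lie in an interval $I$, and initially $\tau_j^0\le\tau_j^1$. Each of $m$ ants sets each bit $j$ to 0 independently with probability $G(\tau_j^0,\tau_j^1)$. The solutions are sorted from best to worst as $x^{(1)},\dots,x^{(m)}$, with ties broken by index or at random. Then

$$\tau_j^v\leftarrow\Psi\Big(\tau_j^v,\ \sum_{k=1}^mw_k\,[x_j^{(k)}=v]\Big).$$

We require that:

- $w_1\ge\dots\ge w_m\ge0$;
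- $\Psi:I\times[0,\infty)\to I$ is nondecreasing in both arguments;
- $G:I^2\to[0,1]$ is nondecreasing in its first argument and nonincreasing in its second, and $G(a,b)+G(b,a)\le1$.

The parameters $m,w,\Psi,G$ may follow any schedule fixed in advance.

The usual rule $G(a,b)=\xi a^\alpha/(\xi a^\alpha+b^\alpha)$ is allowed for all $\alpha\ge0$ and $0<\xi\le1$, also when clipped to an interval $[\varepsilon,1-\varepsilon]$. So is the update $\Psi(\tau,D)=\rho\tau+D$ clipped to $[\tau_{\min},\tau_{\max}]$. The family therefore contains the iteration-best MMAS and the rank-based Ant System without its elitist term. With $G(a,b)=(1+a-b)/2$ on $[0,1]^2$, it also contains the UMDA.

## III. LOWER BOUND FOR THE ANT SYSTEM

In this section the problem is deceptive on $J$, and the heuristic values do not favor the optimum:

$$\eta_j^{s_j^*}\le\eta_j^v\qquad(j\in J,\ v\in D_j). \tag{4}$$

Let $p_j$ be the current probability of choosing $s_j^*$. Then $\Phi=\prod_{j\in J}p_j$ is the probability that an ant lands in $R$. We show that $\Phi$ does not increase in expectation as long as $R$ is missed.

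We first need a deterministic inequality. Fix $m$, a quality function $F$, and numbers $\lambda_j\in[0,1]$ and $c_j\ge0$ for $j\in J$. Assume that $F>0$ or that all $c_j>0$. For a vector $u=(u_1,\dots,u_m)$ of qualities put

$$W_j^k(u)=\frac{\lambda_ju_k}{c_j+u_1+\dots+u_m}\quad(1\le k\le m),\qquad W_j^0(u)=1-\sum_{k=1}^mW_j^k(u).$$

For a sample $x=(x^1,\dots,x^m)$ write $F(x)=(F(x^1),\dots,F(x^m))$. Let $M$ be the set of samples with no member in $R$. A *labeling* is a vector $a\in\{0,\dots,m\}^J$. It defines a new sample $x^{[a]}$, whose $k$th member is $x^k\langle\{j:a_j=k\}\rangle$.

**Lemma 1** For every sample $x$,

$$\sum_{a:\ x^{[a]}\in M}\ \prod_{j\in J}W_j^{a_j}\big(F(x^{[a]})\big)\ \le\ [x\in M]. \tag{5}$$

**Proof:** If $x\notin M$, the sum is empty. Let $x\in M$. We may assume $F>0$, since otherwise we replace $F$ by $F+\varepsilon$ and let $\varepsilon\to0$. We show that the terms of (5) are the probabilities of disjoint events, using the classical representation of proportional choice by an exponential race [12].

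For $j\in J$ take exponential variables $E_{j0},\dots,E_{jm}$ of mean 1 and a coin that shows heads with probability $\lambda_j$, all independent. For $u\in(0,\infty)^m$ define a random labeling $L(u)$. If coin $j$ shows tails, put $L_j(u)=0$. Otherwise let $L_j(u)\in\{0,\dots,m\}$ be the index of the largest of the scores

$$c_j/E_{j0},\quad u_1/E_{j1},\quad\dots,\quad u_m/E_{jm}.$$

Only finitely many vectors $u$ will be used, so almost surely there are no ties. For fixed $u$ the labels are independent and $P(L_j(u)=k)=W_j^k(u)$. Hence the term of $a$ in (5) is the probability of

$$\mathcal E_a=\{L(F(x^{[a]}))=a\}.$$

Suppose that $\mathcal E_a$ and $\mathcal E_b$ both occur for two distinct labelings in the sum. Put $u=F(x^{[a]})$ and $u'=F(x^{[b]})$. Since $L(u)\ne L(u')$, we have $u\ne u'$. After exchanging $a$ and $b$ if necessary,

$$\gamma=\max_l u_l/u'_l>1 .$$

Let ant $k$ attain this maximum. Passing from $u'$ to $u$ multiplies every score of ant $k$ by $\gamma$, and every other score by at most $\gamma$. Thus ant $k$ wins under $u$ every position that it wins under $u'$, that is,

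$$\{j:b_j=k\}\subseteq\{j:a_j=k\}.$$

So the $k$th member of $x^{[a]}$ arises from that of $x^{[b]}$ by further overwriting, and it is not in $R$. By (1), $u_k\le u'_k$, which contradicts $\gamma>1$.

Q.E.D.

**Lemma 2** Fix the pheromones and the parameters of one iteration of a controlled Ant System. Let $X$ be the sample, and let $\Phi'$ be the value of $\Phi$ after the update. Then

$$E\big[\Phi'\,[X\in M]\big]\le\Phi\cdot P(X\in M).$$

**Proof:** For $j\in J$, rescale the heuristic values so that $\eta_j^{s_j^*}=1$. By (4), all $\eta_j^v\ge1$. Put $C_j=\rho\sum_v\eta_j^v\tau_j^v>0$ and $Z_j^k=[X_j^k=s_j^*]$. Under (2), the new probability of $s_j^*$ is

$$p_j'=\frac{C_jp_j+\sum_kF(X^k)Z_j^k}{C_j+\sum_kF(X^k)\,\eta_j^{X_j^k}}\le\frac{C_jp_j+\sum_kF(X^k)Z_j^k}{C_j+\sum_kF(X^k)}.$$

With $\lambda_j=1$ and $c_j=C_j$, this reads

$$p_j'\le W_j^0(F(X))\,p_j+\sum_{k=1}^mW_j^k(F(X))\,Z_j^k. \tag{6}$$

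Under (3), the same computation gives (6) with $\lambda_j=(1-\rho)/(C_j+1-\rho)$ and $c_j=0$.

Multiply (6) over $j\in J$ and expand the product:

$$E\big[\Phi'[X\in M]\big]\le\sum_a\ \prod_{j:a_j=0}p_j\cdot E\Big[[X\in M]\prod_{j\in J}W_j^{a_j}(F(X))\prod_{j:a_j\ne0}Z_j^{a_j}\Big].$$

The last product is the indicator of an event of probability $\prod_{j:a_j\ne0}p_j$. Since the entries of $X$ are independent, the law of $X$ given this event is the law of $X^{[a]}$. The right-hand side therefore equals

$$\Phi\cdot E\Big[\sum_a[X^{[a]}\in M]\prod_{j\in J}W_j^{a_j}\big(F(X^{[a]})\big)\Big].$$

By Lemma 1, this is at most $\Phi\cdot P(X\in M)$.

Q.E.D.

**Theorem 1** Let the problem be deceptive on $J$ and let (4) hold. Let $\Phi_0$ be the initial value of $\Phi$. Every controlled Ant System satisfies

$$P(T>N)\ge(1-\Phi_0)^N\quad\text{for all }N\ge1,\qquad E[T]\ge1/\Phi_0 .$$

**Proof:** We may assume $\Phi_0<1$. Let $T_R\le T$ be the number of the first solution in $R$. We prove $P(T_R>N)\ge(1-\Phi_0)^N$ by induction on $N$, for all initial pheromones and all controllers at once.

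Condition on the controller's first choice, with $m$ ants. If $N\le m$, equality holds. Otherwise we apply the induction hypothesis after the first iteration, then Jensen's inequality, and then Lemma 2:

$$\begin{aligned}P(T_R>N)&\ge(1-\Phi_0)^m\,E\big[(1-\Phi')^{N-m}\mid X\in M\big]\\&\ge(1-\Phi_0)^m\big(1-E[\Phi'\mid X\in M]\big)^{N-m}\\&\ge(1-\Phi_0)^N.\end{aligned}$$

Summing the tail probabilities bounds $E[T]$.

Q.E.D.

If $J$ contains all positions, equality holds for $F\equiv0$. Thus an optimal way to control the Ant System on such a problem is never to deposit pheromone. On the trap, initial pheromones with $\tau_j^0\le\tau_j^1$ give $\Phi_0\le2^{-n}$ and hence $E[T]\ge2^n$.

## IV. LOWER BOUND FOR RANKING COLONIES

With pheromone bounds, Lemma 2 fails, because a bound can push a probability back towards the optimum. We therefore compare the colony with one that ignores fitness.

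Let $X$ be a binary $m\times n$ matrix whose rows are independent samples from one product distribution. Let $H(X)$ be its vector of row sums. For a possible value $g$ of $H(X)$, let $\mu_g$ be the law of $X$ given $H(X)=g$, and let $g^\downarrow$ be the nonincreasing rearrangement of $g$.

**Lemma 3** There is a random matrix $Y$, defined jointly with $X$, with two properties. Given $H(X)=g$, it has law $\mu_{g^\downarrow}$. Moreover, for every column $j$ and all real numbers $w_1\ge\dots\ge w_m$,

$$\sum_kw_kY_{kj}\ge\sum_kw_kX_{kj}. \tag{7}$$

**Proof:** Condition on $H(X)=g$. Suppose that $d=g_{k+1}-g_k>0$, and let $g'$ be $g$ with these two entries exchanged. At least $d$ columns have a 0 in row $k$ and a 1 in row $k+1$. Choose $d$ of them uniformly, and in each move the 1 up to row $k$. No sum $\sum_lw_lX_{lj}$ decreases. We claim that the new matrix has law $\mu_{g'}$.

Let $\mathcal D$ consist of the entrywise sum of rows $k$ and $k+1$, together with all other rows. Exchanging the two rows maps $\mu_g$ to $\mu_{g'}$ and preserves $\mathcal D$. So $\mathcal D$ has the same law under both measures. Our operation also preserves $\mathcal D$.

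Given $\mathcal D$, the two rows differ in a fixed set of $2a+d$ columns, for some integer $a\ge0$. The probability of a matrix depends only on its column sums, which $\mathcal D$ determines. Hence the ones of row $k$ within this set form a uniform $a$-subset under $\mu_g$, and a uniform $(a+d)$-subset under $\mu_{g'}$. Adding $d$ uniformly chosen new elements to the former gives the latter. This proves the claim.

Finitely many such steps sort $g$, and the final matrix is $Y$.

Q.E.D.

The *neutral companion* of a ranking colony uses the same $m,w,\Psi$, but gives weight $w_k$ to the $k$th ant regardless of fitness. Both of its pheromones $\tilde\tau_j^0,\tilde\tau_j^1$ start at the initial value of $\tau_j^0$, and it samples with

$$\tilde G(a,b)=\tfrac12\big(1+G(a,b)-G(b,a)\big).$$

This function is monotone in the same way as $G$. It satisfies $\tilde G\ge G$ and $\tilde G(a,b)+\tilde G(b,a)=1$. In the companion, different positions evolve independently, and each is symmetric under exchanging 0 and 1. Thus each of its solutions is uniformly distributed.

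**Lemma 4** A ranking colony that maximizes $h$ can be coupled with its neutral companion so that $\tau_j^0\le\tilde\tau_j^0$ and $\tau_j^1\ge\tilde\tau_j^1$ for all $j$ at all times, and so that for every $i$ its $i$th solution has at least as many ones as that of the companion.

**Proof:** The pheromone inequalities hold initially. Suppose that they hold before some iteration. Take fresh independent uniform variables $U_{kj}\in[0,1]$ and put

$$X_{kj}=[U_{kj}>G(\tau_j^0,\tau_j^1)],\qquad\tilde X_{kj}=[U_{kj}>\tilde G(\tilde\tau_j^0,\tilde\tau_j^1)]. \tag{8}$$

Then $X\ge\tilde X$ entrywise. The companion uses $\tilde X$ as its sample.

For the colony, take $Y$ from Lemma 3. Let $\pi(k)$ be the ant of rank $k$ according to $H(X)$ and the tie-breaking rule. Give row $k$ of $Y$ to ant $\pi(k)$. Given $H(X)=g$, the resulting sample has law $\mu_g$, so its unconditional law is the correct one. Its row sums are $H(X)\ge H(\tilde X)$, and its sorted version is $Y$.

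By (7) and $w_k\ge0$, the deposit on value 1 at position $j$ satisfies

$$\sum_kw_kY_{kj}\ge\sum_kw_kX_{kj}\ge\sum_kw_k\tilde X_{kj}.$$

The deposits on 0 and 1 add up to $\sum_kw_k$ in both processes, so the reverse inequality holds for value 0. Since $\Psi$ is monotone, the pheromone inequalities persist.

Q.E.D.

**Theorem 2** On the *n*-bit trap, every ranking colony satisfies

$$P(T>N)\ge(1-2^{-n})^N\quad\text{for all }N\ge1,\qquad E[T]\ge2^n .$$

**Proof:** Until $0^n$ is constructed, the trap ranks solutions exactly as $h$ does. By Lemma 4, $P(T>N)\ge P(B_1\cap\dots\cap B_N)$, where $B_i$ is the event that the companion's $i$th solution is not $0^n$. Each $B_i$ has probability $1-2^{-n}$.

By (8) and induction over the iterations, all entries $\tilde X_{kj}$ and all $\tilde\tau_j^1$ are nondecreasing functions of the uniform variables, and all $\tilde\tau_j^0$ are nonincreasing. So the $B_i$ are increasing events. Harris's inequality [13] states that increasing events $A,B$ of independent real variables satisfy $P(A\cap B)\ge P(A)P(B)$. Applying it repeatedly gives the tail bound, and summing gives $E[T]\ge2^n$.

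Q.E.D.

Equality holds for $G\equiv1/2$.

The cGA is not a ranking colony, since it gives negative weight to the worse of its two samples. Let $q_j$ be its probability of a 0 at position $j$, initially $1/2$. If $Y$ is the sorted sample, it replaces $q_j$ by $q_j-(Y_{1j}-Y_{2j})/K$, clipped to borders symmetric about $1/2$. As in [9], we assume that the borders lie on the grid $1/2+\mathbb Z/K$.

**Corollary 1** On the *n*-bit trap, for every such $K$, the cGA satisfies $P(T\le N)\le N2^{-n}$ and $E[T]>2^{n-1}$.

**Proof:** Let the companion have probabilities $\tilde q_j$ and use $\tilde X_{1j}-\tilde X_{2j}$ in the update. Its samples are again uniform. We use the coupling of Lemma 4 and check that $q_j\le\tilde q_j$ persists. By (7), $Y_{1j}-Y_{2j}\ge X_{1j}-X_{2j}$. If $q_j=\tilde q_j$, the $j$th columns of $X$ and $\tilde X$ coincide. Otherwise $q_j\le\tilde q_j-1/K$, and $X\ge\tilde X$ gives $X_{1j}-X_{2j}\ge\tilde X_{1j}-\tilde X_{2j}-1$. In both cases the update and the clipping preserve the order. A union bound over the companion's samples gives the first claim. Hence $E[T]\ge\sum_{N=0}^{2^n-1}(1-N2^{-n})>2^{n-1}$.

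Q.E.D.

## V. A COLONY THAT BEATS BLIND SEARCH

Theorem 1 allows quality-dependent deposits, and Theorem 2 allows bounds and exponents. Both remain valid under restarts at fixed times, since the failure probabilities of independent runs multiply. We now show that the barrier disappears when the two features are combined.

The colony ACO$_5$ has five ants, and all pheromones start at 1. Bit $j$ is set to 0 with probability

$$\frac{(\tau_j^0)^8}{(\tau_j^0)^8+(\tau_j^1)^8},\quad\text{clipped to }[0.1,\,0.9].$$

The update and the quality function are

$$\tau_j^v\leftarrow\min\Big\{1,\ \frac{\tau_j^v}{24}+\sum_{k=1}^5F(x^k)[x_j^k=v]\Big\},\qquad F(s)=\begin{cases}1,&f(s)>n/3,\\1/6,&0.32n<f(s)\le n/3,\\0,&f(s)\le0.32n.\end{cases}$$

This colony treats 0 and 1 alike, and a better solution never deposits less than a worse one.

The idea is that good samples tend to saturate both pheromones of a bit and are therefore forgotten. A rare poor sample does not saturate them, so its majority vote is stored. The ants then search around this vote. Their solutions are poorer still and deposit nothing, so the vote stays in memory for exponentially many iterations.

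For $r\ge4$, define the *$r$-scripted colony* like ACO$_5$, except that deposits ignore fitness. Each ant deposits 1 before iteration $r$, then $1/6$ in iteration $r$, and 0 afterwards. Its positions evolve independently and with the same law.

**Lemma 5** Let $i>5r$. In the $r$-scripted colony, the $i$th solution is $0^n$ with probability $2^{-n}$. Given this event, the bits of any other single solution are independent and equal 1 with a common probability $\theta$. If that solution belongs to iteration $t$, then:

- (a) $\theta=0.18$ for $t>r$;
- (b) $0.325\le\theta\le0.332$ for $t=r$;
- (c) $\theta\ge0.5-0.07\cdot0.6^{\,r-1-t}$ for $t<r$.

**Proof:** Consider one position, and code bit 0 as $+1$ and bit 1 as $-1$. We first check that, given the past, the five entries of iteration $t$ have mean $0.8\sigma_t$ for a state $\sigma_t\in\{-1,0,1\}$, where $\sigma_1=0$.

After an iteration $t<r$, a value used by some ant has pheromone 1, and an unused value has at most $1/24$. So $\sigma_{t+1}$ is the common entry if the ants are unanimous, and 0 otherwise.

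After iteration $r$, the majority value has pheromone at least $1/2$, and the other value at most $2/6+1/24=3/8$. Since $(4/3)^8>9$, the state $\sigma_{r+1}$ is the majority value. From then on the pheromone ratio and the state are constant.

Let $z$ be the entry of the $i$th solution, and $y$ that of the other solution. By symmetry $E[y]=E[z]=0$. This gives the probability $2^{-n}$, and also $E[y\mid z=1]=E[y(1+z)]=E[yz]$. The conditioning acts on each position separately, so the positions remain independent and

$$\theta=(1-E[yz])/2 .$$

(a) Given $\sigma_{r+1}$, the entries $y$ and $z$ are independent with mean $0.8\sigma_{r+1}$. So $E[yz]=0.64$.

(b) Put $u_t=P(\sigma_t\ne0)$. Then $u_1=0$, and for $t<r$,

$$u_{t+1}=\tfrac1{16}(1-u_t)+(0.9^5+0.1^5)u_t=0.0625+0.528\,u_t .$$

Thus $u_t\le0.14$ for all $t\le r$, and $u_r\ge u_4>0.11$.

The entry $y$ decides the majority exactly when the other four entries tie. So $E[y\sigma_{r+1}\mid\sigma_r=0]=3/8$. If $\sigma_r=\pm1$, the other four tie with probability $0.0486$, have a majority for $\sigma_r$ with probability $0.9477$, and have a majority against it with probability $0.0037$. Hence

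$$E[y\sigma_{r+1}\mid\sigma_r=\pm1]=0.0486+0.8\,(0.9477-0.0037)=0.8038 .$$

Therefore $E[yz]=0.8\,(0.375+0.4288\,u_r)\in[0.337,0.349]$.

(c) We have $E[y\sigma_{t+1}]=u_{t+1}\le0.14$. Each of the $r-1-t$ transitions from $\sigma_{t+1}$ to $\sigma_r$ multiplies the conditional mean of the state by $0.9^5-0.1^5<0.6$. By symmetry, $E[z\mid\sigma_r]=\kappa\sigma_r$ for a constant $\kappa$ with $|\kappa|\le1$. The Markov property gives $E[yz]\le0.14\cdot0.6^{\,r-1-t}$.

Q.E.D.

**Theorem 3** Let $N=5\lfloor e^{n/19}\rfloor$. On the *n*-bit trap, ACO$_5$ satisfies

$$P(T\le N)\ge\big(\tfrac1{10}-o(1)\big)\,N^2\,2^{-n}.$$

If it is restarted after every $N$ evaluations, its expected running time is $O(1.9^n)$.

**Proof:** For $r\ge4$ and $5r<i\le N$, let $A_{r,i}$ be the event that

1. all solutions before iteration $r$ have $h>n/3$;
2. all solutions of iteration $r$ have $0.32n<h\le n/3$;
3. all later solutions before the $i$th have $0<h\le0.32n$;
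4. the $i$th solution is $0^n$.

These events are disjoint, because on $A_{r,i}$ we have $T=i$, and $r$ is the first iteration containing a solution with $h\le n/3$. Along any sequence of solutions in $A_{r,i}$, the deposits made before the $i$th solution are the scripted ones. So $A_{r,i}$ has the same probability for ACO$_5$ as for the $r$-scripted colony.

In the scripted colony, condition on item 4 and apply Lemma 5. Hoeffding's bounds [14] state that a binomial variable with parameters $n,\theta$ reaches a level $an$, on either side of its mean, with probability at most

$$e^{-nD(a\|\theta)}\le e^{-2n(a-\theta)^2},\qquad D(a\|\theta)=a\ln\frac a\theta+(1-a)\ln\frac{1-a}{1-\theta}.$$

A solution of an iteration $t\le r-9$ has $\theta-1/3\ge0.165$. It violates item 1 with probability at most $e^{-0.054n}$.

Iterations $r-8,\dots,r$ contain at most 45 solutions. Those before iteration $r$ have $\theta\ge0.43$, and those of iteration $r$ have $\theta\in[0.325,0.332]$. Each violates its condition with probability $e^{-\Omega(n)}$, uniformly in $r$ and $i$.

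A later solution has $\theta=0.18$, and $D(0.32\|0.18)>0.056$. It violates item 3 with probability at most $e^{-0.056n}+0.82^n$.

Since $1/19<0.053$, a union bound over at most $N$ solutions gives $P(A_{r,i})\ge(1-o(1))2^{-n}$, uniformly in $r$ and $i$. There are $(1/10-o(1))N^2$ pairs $(r,i)$, which proves the first claim.

With restarts, the expected running time is at most $N/P(T\le N)=O(2^n/N)$. Finally, $2e^{-1/19}<1.9$.

Q.E.D.

## VI. THE RUNTIME ESTIMATE FOR MMAS

The MMAS of [6] starts with all pheromones equal to $\Delta=bn$. It samples with $G(\tau^0,\tau^1)=\xi_0\tau^0/(\xi_0\tau^0+\tau^1)$, where $\xi_0<1$. It updates by $\tau\leftarrow\max\{\rho\tau+\Delta\tau,\tau_{\min}\}$, where a reinforced component receives $\Delta$. The paper does not specify which ants reinforce.

Suppose that the iteration-best ant reinforces, or that every ant does, or that each used component is reinforced once. Each of these choices gives a ranking colony. By Theorem 2, the expected number of iterations is at least $2^n/m$ for all admissible $b$, $\rho$ and $\tau_{\min}$.

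The gap is already large in the experimental range of [6]. For $n=25$ and $m=20$, the reported curve $0.95\,n\log n$ is below 111 iterations, even with binary logarithms. Under these readings, the probability of success in that time is at most $2220\cdot2^{-25}<10^{-4}$.

For the remaining natural reading, an elementary bound suffices.

**Proposition 1** If the MMAS of [6] reinforces only a best-so-far solution in each iteration, then $P(T\le N)\le N(3/4)^n$ on the *n*-bit trap.

**Proof:** We may again let the colony maximize $h$. Consider any time after the first update. Let $a$ be the pheromone that a never-reinforced component would have. Let $B_j^v$ be the sum of all deposits on value $v$ at position $j$, each discounted by a factor $\rho$ per elapsed iteration. Induction gives

$$\max\{a,B_j^v\}\le\tau_j^v\le a+B_j^v .$$

Put $y_j=B_j^1/(B_j^0+B_j^1)$. If $y_j>0$, then $\tau_j^0/\tau_j^1\le1+B_j^0/B_j^1=1/y_j$. So bit $j$ is 0 with probability at most $1/(1+y_j)\le2^{-y_j}$, and this also holds for $y_j=0$.

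The sum $\sum_jy_j$ is a weighted average of $h$ over the reinforced solutions. It is therefore at least $h(x)$, where $x$ is the first solution of the run. Thus each solution after the first iteration is $0^n$ with probability at most $E[2^{-h(x)}]\le(3/4)^n$. In the first iteration this probability is at most $2^{-n}$. A union bound completes the proof.

Q.E.D.

Hence [6, Theorem 3] fails under each of these readings. Its proof uses the probability of keeping all but one bit of a solution that has just been reinforced. It applies this estimate, in every iteration, to the solution with the most zeros seen so far. On the trap that is the worst solution seen so far, and the update does not keep reinforcing it.

## VII. CONCLUSIONS

Without a bias towards the optimum, the best expected running time on the *n*-bit trap is exactly $2^n$ evaluations, both for controlled Ant Systems and for ranking colonies. In neither family can tuning raise the success probability above that of blind search, at any budget. The barrier depends on the form of the update: quality-dependent deposits together with bounds, an exponent and periodic restarts achieve $O(1.9^n)$.

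We have not determined the best base attainable by such colonies. We also do not know whether Theorem 2 extends from the trap to all binary problems that are deceptive on every position.

## References

[1] M. Dorigo, V. Maniezzo, A. Colorni, Ant system: optimization by a colony of cooperating agents, *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 26 (1996) 29–41.

[2] B. Bullnheimer, R. F. Hartl, C. Strauss, A new rank based version of the Ant System: a computational study, *Central European Journal of Operations Research*, 7 (1999) 25–38.

[3] T. Stützle, H. H. Hoos, MAX-MIN Ant System, *Future Generation Computer Systems*, 16 (2000) 889–914.

[4] C. Blum, M. Dorigo, Deception in ant colony optimization, *Proceedings of ANTS 2004*, LNCS 3172.

[5] K. Deb, D. E. Goldberg, Analyzing deception in trap functions, *Foundations of Genetic Algorithms 2* (1993) 93–108.

[6] L. Chen, H.-Y. Sun, S. Wang, First order deceptive problem of ACO and its performance analysis, *Journal of Networks*, 4 (2009) 993–1000.

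[7] S. Droste, T. Jansen, I. Wegener, On the analysis of the (1+1) evolutionary algorithm, *Theoretical Computer Science*, 276 (2002) 51–81.

[8] P. K. Lehre, P. T. H. Nguyen, On the limitations of the univariate marginal distribution algorithm to deception and where bivariate EDAs might help, *Proceedings of FOGA 2019*; arXiv:1907.12438.

[9] B. Doerr, An exponential lower bound for the runtime of the compact genetic algorithm on jump functions, *Proceedings of FOGA 2019*; arXiv:1904.08415. Extended in arXiv:1908.06527.

[10] B. Doerr, W. Zheng, Sharp bounds for genetic drift in estimation of distribution algorithms, *IEEE Transactions on Evolutionary Computation*, 24 (2020); arXiv:1910.14389.

[11] C. Blum, M. Dorigo, The hyper-cube framework for ant colony optimization, *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 34 (2004) 1161–1172.

[12] J. I. Yellott, The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution, *Journal of Mathematical Psychology*, 15 (1977) 109–144.

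[13] T. E. Harris, A lower bound for the critical probability in a certain percolation process, *Proceedings of the Cambridge Philosophical Society*, 56 (1960) 13–20.

[14] W. Hoeffding, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association*, 58 (1963) 13–30.
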